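# Buffer Management of Multi-Queue QoS Switches with Class Segregation and Unknown Packet Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a switch with $m$ queues, where the $j$th queue has size $B_j$ and stores packets of value $v_j$, and $0<v_1<\cdots<v_m$. Itoh and Yoshimoto proved that GREEDY is $(1+r)$-competitive for all queue sizes, where $r=\max_i v_i/v_{i+1}<1$. GREEDY uses only the order of the values, whereas a randomized algorithm that knows the values achieves $e/(e-1)\approx1.582$. We ask whether this knowledge is necessary. We show that for large $m$ and any common queue size, no randomized algorithm that uses only the order is $9/5$-competitive. If the contents of a queue may also time out, the lower bound tends to $2$, which GREEDY matches. It follows that $1/2$ is the optimal ratio for online vertex-weighted bipartite matching when only the order of the weights is known. In contrast, the order suffices for any ratio $c>e/(e-1)$ if we allow an additive term $O(M\log m)\,v_m$, where $M=\sum_jB_j$. For $c<1+1/\sqrt2$, this term is optimal up to a constant factor, in the worst case over queue sizes.

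**Key Words:** Online Algorithms, Competitive Ratio, Buffer Management, Class Segregation, Ordinal Information, Online Matching.

## 1 Introduction

A network operator can easily say that voice traffic matters more than file transfer. It is much harder to say by what factor. The algorithm GREEDY, which always serves the highest nonempty class, needs no such factor. Indeed, its analyses in [3, 12] bound the number of packets sent from the classes $i,\ldots,m$ for every $i$, and bring in the values only at the end.

The resulting ratio approaches 2 when two values are close. Randomization reduces it to $e/(e-1)$, but the known algorithm computes with the values. We study how much of this improvement survives when, like GREEDY, an algorithm knows only the ranking of the classes.

### 1.1 Multi-Queue Buffer Management

We use the model of [12]. For $j\in[1,m]=\{1,\ldots,m\}$, the queue $Q_j$ holds at most $B_j\ge1$ packets, each of *class* $j$ and value $v_j$. An input $\sigma$ is a finite sequence of *arrive* and *send* events. An arriving packet is either rejected or, if there is room, stored in the queue of its class. Each time slot ends with a send event, at which at most one stored packet is transmitted. The input ends with enough slots to empty all queues. The *benefit* is the total value transmitted.

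We also consider the extension *with timeouts*. Here $\sigma$ may contain unannounced *timeout* events, each of which deletes all packets stored in one specified queue. Timeouts apply to online and offline algorithms alike.

A randomized online algorithm is *order-based* if its decisions do not depend on $v_1,\ldots,v_m$. It knows $m$, the queue sizes, and the class of each packet. It is *$(c,\alpha)$-competitive* if

$$\mathrm{OPT}(\sigma)\le c\cdot \mathbf E[\mathrm{ALG}(\sigma)]+\alpha v_m$$

for all values $0<v_1<\cdots<v_m$ and all $\sigma$ fixed in advance. As in [12], *$c$-competitive* means that $\alpha=0$.

### 1.2 Main Results

Let $M=B_1+\cdots+B_m$. We prove the following.

1. For large $m$ and any common queue size, no order-based algorithm is $9/5$-competitive, even without timeouts (Theorem 4.1).
2. With timeouts, this bound becomes $2-\varepsilon$ for any $\varepsilon>0$ (Theorem 4.1). Thus GREEDY has the best guarantee that holds for all $m$ and all values. The same conclusion follows for the greedy algorithm in vertex-weighted matching with ordinal weights (Corollary 4.1).
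3. For every $c>e/(e-1)$ and all queue sizes, some order-based algorithm is $(c,O(M\log m))$-competitive, with or without timeouts (Theorem 3.1).
4. For every $c<1+1/\sqrt2\approx1.707$ and large $m$, there are unequal queue sizes for which $\alpha=\Omega(M\log m)$ is necessary, even without timeouts (Theorem 4.2).

The constants in the last two items depend only on $c$. We do not determine the exact ratio for $\alpha=0$ without timeouts. It lies between $9/5$ and $2$.

### 1.3 Related Works

Class segregation was introduced by Al-Bawani and Souza [3], who proved the bound $1+r$ for equal sizes. Itoh and Yoshimoto [12] extended it to arbitrary sizes, and Kawahara et al. [13] found the exact ratio of GREEDY for equal sizes. The lower bound $2-v_m/\sum_jv_j$ of [3] applies to deterministic algorithms with queues of size 1. For randomized algorithms, the best previous lower bound we know of is Bienkowski's $e/(e-1)$ for unit values [6].

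With known values, $e/(e-1)$ is attained by combining the reduction to matching of Azar and Litichevskey [4] with the algorithm of Aggarwal et al. [1] (see Section 2.2). Table 1 compares these bounds with ours.

**Table 1: Randomized Competitive Ratio (Worst Case over $m$, Sizes, and Values)**

| Setting | Upper Bound | Lower Bound |
|---|---|---|
| values known | $e/(e-1)$ [1, 4] | $e/(e-1)$ [6] |
| order-based | $2$ [3, 12] | $9/5$ (Theorem 4.1) |
| order-based, timeouts | $2$ (Section 2.2) | $2$ (Theorem 4.1) |
| order-based, additive term | $e/(e-1)+\varepsilon$ (Theorem 3.1) | $e/(e-1)$ ([6], by repetition) |

Algorithms that only compare values have been studied for FIFO queues. Azar and Richter [5] reduced their analysis to values in $\{0,1\}$, and we use this idea. Al-Bawani, Englert, and Westermann [2] proved a lower bound of $1+1/\sqrt2$ for deterministic comparison-based algorithms on a single preemptive FIFO queue. In online matching, ordinal information has been studied under random arrivals [11], and greedy is known to be optimal in the different model of edge arrivals [10].

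Our algorithm follows the idea of Blackwell's approachability [7], with the multiplicative update of Cesa-Bianchi, Mansour, and Stoltz [8]. Section 4.4 borrows from [6] the idea of refilling a group of queues and recursing on that group.

## 2 Preliminaries

### 2.1 Notations and Terminologies

Let $\gamma=1-1/e$ and $v_0=0$. For a fixed input, let $S_i(\mathrm{ALG})$ be the number of packets of class at least $i$ that ALG sends. Then

$$\mathrm{ALG}(\sigma)=\sum_{i=1}^m(v_i-v_{i-1})S_i(\mathrm{ALG}).\tag{1}$$

A packet of class $j$ is *available* at a given moment if it is among the $B_j$ most recent arrivals of its class and $Q_j$ has not timed out since it arrived. The bipartite graph $G(\sigma)$ joins each send event to the packets available at that event. This graph depends only on the input. We regard packets as offline vertices and send events as online vertices.

### 2.2 Overview for GREEDY and Matchings

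We first check that the known upper bounds remain valid with timeouts.

**Lemma 2.1:** *Fix a queue and a set $X$ of send events. Consider the rule that accepts whenever there is room and sends at every event of $X$ at which the queue is nonempty. No schedule that serves this queue only at events of $X$ sends more of its packets.*

**Proof:** Let $s,b$ be the numbers of packets sent and currently stored by the rule, and let $s',b'$ be those of the other schedule. We show that $s\ge s'$ and $s+b\ge s'+b'$ always hold. At an arrival, either $b$ increases or the queue is full, in which case $b\geq b'$ afterwards. After a timeout, $b=b'=0$. At an event of $X$, both sums are unchanged, and either $s$ increases or $s=s+b\ge s'+b'$. ∎

Apply the lemma to $Q_j$ and the set $X_j$ of send events at which GREEDY sends no class above $j$. It shows that GREEDY sends at least as many packets of class $j$ as OPT sends at events of $X_j$. When OPT sends class $j$ outside $X_j$, GREEDY sends a packet of value at least $v_j/r$. Hence GREEDY is $(1+r)$-competitive with timeouts as well.

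**Lemma 2.2** (cf. [4])**:**

*(a) For every schedule, $G(\sigma)$ has a matching that covers, in each class, as many packets as the schedule sends.*

*(b) Let a matching of $G(\sigma)$ be built online. A switch that accepts whenever there is room can send a packet of class $j$ whenever a packet of class $j$ is matched, whatever its initial contents.*

**Proof:** (a) Let $X$ be the set of events at which the schedule serves $Q_j$. The rule of Lemma 2.1 sends at every event of $X$. Let it always send its oldest packet, and on overflow let it drop the oldest packet instead of the new one. The queue lengths are unchanged, and every stored packet is now available. This matches $X$ to packets of class $j$. The sets $X$ for different classes are disjoint.

(b) The length of $Q_j$ is always at least the number of unmatched available packets of class $j$. Indeed, the latter number starts at 0, never exceeds $B_j$, grows by at most one at an arrival, and becomes 0 at a timeout. Both numbers fall by one at a match. ∎

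**Lemma 2.3** ([1, Theorem 1])**:** *Give each offline vertex $u$, of weight $w_u$, an independent uniform number $x_u\in[0,1]$. The algorithm PERTURBED-GREEDY matches each online vertex to the unmatched neighbor that maximizes $w_u(1-e^{x_u-1})$. The expected weight of the matched offline vertices is at least $\gamma$ times the maximum over all matchings.*

Lemmas 2.2 and 2.3 give the ratio $e/(e-1)$ when the values are known.

## 3 Upper Bounds

**Theorem 3.1:** *For every $\varepsilon\in(0,1/4)$ and all queue sizes, there is an order-based algorithm LEARN such that, for all values and all inputs with or without timeouts,*

$$\mathbf E[\mathrm{LEARN}(\sigma)]\ge(\gamma-2\varepsilon)\,\mathrm{OPT}(\sigma)-\frac{2M\ln m}{\varepsilon^2}\,v_m .$$

LEARN invents its own values and revises them periodically. Let $\Lambda=\lceil M/\varepsilon\rceil$. It cuts time into *periods* of $\Lambda$ slots with a uniformly random offset, so the first period may be shorter. Let $\sigma_k$ consist of the events of period $k$. Starting from $u_1=\cdots=u_m=1$, LEARN does the following in period $k$.

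1. It runs PERTURBED-GREEDY on $G(\sigma_k)$ with fresh random numbers, giving class $j$ the weight $u_1+\cdots+u_j$. It follows this matching by Lemma 2.2(b).
2. At the end of the period, it computes the number $a_i^k$ of matched packets of class at least $i$, and the largest number $o_i^k$ of such packets covered by a matching of $G(\sigma_k)$.
3. It multiplies each $u_i$ by $1+x_i^k$, where $x_i^k=\varepsilon(\gamma o_i^k-a_i^k)/\Lambda$.

Since $0\le a_i^k\le o_i^k\le\Lambda$, we have $|x_i^k|\le\varepsilon o_i^k/\Lambda\le\varepsilon$. In particular, each $u_i$ stays positive. Theorem 3.1 follows from Equation (1), the bound $\Lambda\le 2M/\varepsilon$, and the next lemma.

**Lemma 3.1:** *For each $i\in[1,m]$, $\mathbf E[S_i(\mathrm{LEARN})]\ge(\gamma-2\varepsilon)S_i(\mathrm{OPT})-(\Lambda\ln m)/\varepsilon$.*

### 3.1 Proof of Lemma 3.1

We need two claims, which are proved in Section 3.2.

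**Claim 3.1:** *After the last period, $\mathbf E[u_1+\cdots+u_m]\le m$.*

**Claim 3.2:** $\mathbf E[\sum_ko_i^k]\ge(1-\varepsilon)S_i(\mathrm{OPT})$.

Claim 3.1 and Jensen's inequality give $\mathbf E[\ln u_i]\le\ln m$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(x_i^k)^2\le\varepsilon^2o_i^k/\Lambda$, we obtain

$$\ln m\ \ge\ \frac{\varepsilon}{\Lambda}\,\mathbf E\Big[\sum_k\big((\gamma-\varepsilon)o_i^k-a_i^k\big)\Big].$$

The lemma now follows from $S_i(\mathrm{LEARN})\ge\sum_ka_i^k$, Claim 3.2, and $(\gamma-\varepsilon)(1-\varepsilon)\ge\gamma-2\varepsilon$. ∎

### 3.2 Proofs of Claims

#### 3.2.1 Proof of Claim 3.1

Condition on the offset and on everything before period $k$. The sets of packets that can be covered by a matching of $G(\sigma_k)$ form a matroid. Extending an independent set through the classes $m,m-1,\ldots,1$ therefore gives one matching that attains all the numbers $o_i^k$. Its weight is $\sum_iu_io_i^k$, while the online matching has weight $\sum_iu_ia_i^k$. Lemma 2.3 gives $\mathbf E[\sum_iu_ix_i^k]\le0$, so the expectation of $\sum_iu_i$ never increases. ∎

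#### 3.2.2 Proof of Claim 3.2

Take the packets of class at least $i$ that OPT sends and that arrive in period $k$ before its last $M$ slots. Accept only these, and send them when OPT does until the last $M$ slots begin. Then send the remaining ones, at most $M$ in number, consecutively in the order used by OPT.

No packet stays longer than under OPT, so none overflows or times out. By Lemma 2.2(a), $o_i^k$ is at least the number of these packets. Finally, a fixed slot is among the last $M$ of its period with probability $M/\Lambda\le\varepsilon$. ∎

## 4 Lower Bounds

**Theorem 4.1:** *For every $\varepsilon>0$ there is $m_0$ such that the following hold for all $m\ge m_0$ and all $B\ge1$, when $B_1=\cdots=B_m=B$.*

*(a) Without timeouts, no randomized order-based algorithm is $9/5$-competitive.*

*(b) With timeouts, no randomized order-based algorithm is $(2-\varepsilon)$-competitive.*

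**Corollary 4.1:** *Consider online vertex-weighted bipartite matching with adversarial arrivals. A randomized algorithm that is given the offline vertices and only the order of their weights cannot guarantee a fraction $1/2+\varepsilon$ of the maximum weight in expectation, for any $\varepsilon>0$.*

**Theorem 4.2:** *For every $1\le c<1+1/\sqrt2$ there is $\kappa>0$ with the following property. For all large $m$ there are sizes $B_j\in\{1,m\}$ for which every $(c,\alpha)$-competitive order-based algorithm has $\alpha\ge\kappa M\ln m$, even without timeouts.*

### 4.1 Hiding the Values

A *scenario* is a random process with finitely many outcomes that generates an input independently of the algorithm. It *opens* an unused queue before sending packets to it. It may also *discard* all undiscarded queues that were opened since some earlier moment. Discarding is only bookkeeping and is not an event of the input. An opened queue that is never discarded is *kept*, and so are its packets.

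**Lemma 4.1:** *Suppose that a scenario opens at most $W$ queues. Their indices can be chosen in $[1,2^W-1]$, each depending only on the past, so that every kept queue has a larger index than every discarded queue.*

**Proof:** Label each new queue with the midpoint of two numbers: the largest label of a discarded queue (0 if there is none), and the smallest label of an undiscarded queue (1 if there is none).

The undiscarded labels then decrease in the order of opening, and they exceed all discarded labels. Both opening and discarding preserve this property. The labels are distinct multiples of $2^{-W}$ in $(0,1)$, so multiplying them by $2^W$ gives the indices. ∎

Fix an outcome, and let $i$ be its smallest kept index. Let $v_j\to1$ for $j\ge i$ and $v_j\to0$ for $j<i$. This does not change the behavior of an order-based algorithm. Averaging over the outcomes, we see that every $(c,\alpha)$-competitive order-based ALG and every offline algorithm ADV satisfy

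$$\mathbf E[\mathrm{kept}(\mathrm{ADV})]\le c\cdot\mathbf E[\mathrm{kept}(\mathrm{ALG})]+\alpha,\tag{2}$$

where $\mathrm{kept}(\cdot)$ is the number of kept packets sent.

### 4.2 Proof of Theorem 4.1

A *step* consists of $B$ slots. To *fill* a queue is to let $B$ packets arrive at it. We describe two versions of one scenario: version R (refill) for part (a), and version T (timeout) for part (b).

Fix a large integer $D$. Define numbers $f_0,\ldots,f_D$ and probabilities $\rho_1,\ldots,\rho_D$ as follows.

- **Version R:** Let $\delta=5/(3D)$ and $h_d=1/3+d\delta$. Set $f_d=1/h_d$ and $\rho_d=(1-\delta)h_{d-1}/h_d$.
- **Version T:** Set $f_d=3\cdot9^{-d/D}$ and $\rho_d=9^{-1/D}$.

In both versions, $f_0=3$ and $0<1-\rho_d\le7/D$. We have $f_D=1/2$ in version R and $f_D=1/3$ in version T. Moreover,

$$\frac{f_d}{f_{d-1}}=\frac{1+\rho_df_{d-1}}{1+f_{d-1}}\quad\text{(R)},\qquad\qquad\frac{f_d}{f_{d-1}}=\rho_d\quad\text{(T)}.\tag{3}$$

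The first identity holds because $h_{d-1}+\rho_d=h_{d-1}(h_{d-1}+1)/h_d$.

An opened queue is *active* if it has been neither discarded nor timed out. A *0-block* opens and fills three queues, waits for one step, and fills the first of them again. For $d\ge1$, a *$d$-block* has an integer parameter $L_d\geq 1$ and proceeds as follows.

- **Phase 1:** Run $L_d$ independent $(d-1)$-blocks in succession. Let $U$ be the set of queues opened in this phase that are still active.
- **Phase 2:** Let $\tau$ be the largest possible number of steps in a $(d-1)$-block. Run further independent $(d-1)$-blocks, starting a new one as long as at most $|U|-\tau$ steps of this phase have elapsed. This phase lasts between $|U|-\tau$ and $|U|$ steps.
- **Coin:** With probability $\rho_d$, do nothing. Otherwise the block *fires*. It then discards the queues opened in Phase 2, and it fills (version R) or times out (version T) every queue of $U$.

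The scenario is a single $D$-block. It opens a bounded number of queues, independently of $B$, so Lemma 4.1 provides $m_0$.

During Phase 2, the algorithm should serve $U$ if the block will fire, and the newer queues otherwise. It faces this choice on many levels at once.

Each step lies in nested blocks $I_0\subset I_1\subset\cdots\subset I_D$, where $I_d$ is a $d$-block. Its *word* $\omega\in\{1,2\}^D$ records the phase $\omega_d$ of $I_d$ in which it lies. Define

$$Y_d=\prod_{\ell>d,\ \omega_\ell=2}\rho_\ell,\qquad Z_d=\prod_{\ell>d}\rho_\ell,\qquad \pi(\omega)=\max\Big\{Y_0,\ \max_{1\le d\le D}(Y_d-\rho_dZ_d)\Big\}.$$

For a $d$-block, let $t_d$ be the expected number of steps, and let $t_d(\omega)$ be the expected number with word $\omega\in\{1,2\}^d$. Let $n_d$ be the expected number of its queues that are active when it ends. Let $\mu$ be the distribution on $\{1,2\}^D$ with independent coordinates and

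$$\Pr[\omega_d=2]=\frac{f_{d-1}}{1+f_{d-1}}.$$

**Claim 4.1:** *Some offline algorithm ADV has $\mathbf E[\mathrm{kept}(\mathrm{ADV})]=B(t_D+n_D)$.*

**Claim 4.2:** *Every order-based ALG has $\mathbf E[\mathrm{kept}(\mathrm{ALG})]\le B\big(\sum_\omega t_D(\omega)\pi(\omega)+n_D\big)$.*

**Claim 4.3:** *The parameters $L_1,\ldots,L_D$ can be chosen so that $n_D/t_D$ is arbitrarily close to $f_D$ and every $t_D(\omega)/t_D$ is arbitrarily close to $\mu(\omega)$.*

**Claim 4.4:** *$\mathbf E_\mu[\pi]\le p+O(D^{-1/2})$, where $p=0.331$ in version R and $p=1/3$ in version T.*

These claims are proved in Section 4.3. Together with Equation (2) for $\alpha=0$, they give

$$c\ \ge\ \frac{1+f_D}{p+f_D}-O(D^{-1/2}).$$

The fraction equals $1.5/0.831>1.805$ in version R, and $2$ in version T. Taking $D$ large proves Theorem 4.1. ∎

**Proof of Corollary 4.1:** Take version T with $B=1$. As offline vertices, use the pairs $(j,k)$ in lexicographic order, where $(j,k)$ stands for the $k$th packet of class $j$. A bounded range of $k$ covers all outcomes, and packets that never arrive are isolated vertices.

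By continuity, a guarantee for all weights in this order also holds when $(j,k)$ has weight $v_j$. By Lemma 2.2, a guarantee of $1/2+\varepsilon$ would give an order-based algorithm with ratio $1/(1/2+\varepsilon)<2$ on every input of the scenario. This contradicts the bound above when $D$ is large. ∎

### 4.3 Proofs of Claims

#### 4.3.1 Proof of Claim 4.1

We show by induction that every outcome of a block has a schedule with two properties:

- In every slot, it sends from a queue that is opened in the block and is undiscarded when the block ends.
- When the block ends, all its active queues are full.

In a 0-block, serve the queue that will be filled again. If a $d$-block does not fire, concatenate the schedules of its sub-blocks. If it fires, use these schedules in Phase 1, and empty a different queue of $U$ in each step of Phase 2. There are at most $|U|$ such steps. Afterwards the queues of $U$ are full again (R) or no longer active (T).

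After the $D$-block, ADV empties all active queues. ∎

#### 4.3.2 Proof of Claim 4.2

Call a transmission *early* if its queue is kept and is later filled or timed out. Any other transmission of a kept packet comes from a queue that is active at the end, after the last fill of that queue. The expected number of these other transmissions is at most $Bn_D$.

Consider a slot in a step with word $\omega$. Condition on the past of the scenario and on the random bits of ALG. This determines the queue $Q$ that ALG serves, if any. The coins of $I_1,\ldots,I_D$ have not yet been tossed, so they remain independent with their original probabilities. It suffices to show that the transmission is early with probability at most $\pi(\omega)$.

Let $d$ be least such that $Q$ was opened in $I_d$. For $\ell>d$, the queue $Q$ was opened in Phase $\omega_\ell$ of $I_\ell$. Hence $Q$ is kept only if no $I_\ell$ with $\ell>d$ and $\omega_\ell=2$ fires. This event has probability $Y_d$, which settles the case $d=0$.

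If $d\ge1$, then $Q$ belongs to a finished sub-block of $I_d$. It can be filled or timed out later only if $I_d$ fires, or if some $I_\ell$ with $\ell>d$ and $\omega_\ell=1$ fires. This event has probability $1-\rho_dZ_d/Y_d$. The two events involve disjoint sets of coins, so both occur with probability $Y_d-\rho_dZ_d$. ∎

#### 4.3.3 Proof of Claim 4.3

Let $L_d'$ be the expected number of sub-blocks in Phase 2 of a $d$-block. Whether a sub-block is started depends only on the past. Wald's identity therefore gives

$$t_d(\omega1)=L_d\,t_{d-1}(\omega),\qquad t_d(\omega2)=L_d'\,t_{d-1}(\omega),\qquad t_d=(L_d+L_d')\,t_{d-1},$$

and

$$n_d=(L_d+\rho_dL_d')\,n_{d-1}\quad\text{(R)},\qquad\qquad n_d=\rho_d(L_d+L_d')\,n_{d-1}\quad\text{(T)}.$$

Since $\mathbf E|U|=L_dn_{d-1}$, the bounds on the length of Phase 2 give

$$L_dn_{d-1}-\tau\le L_d't_{d-1}\le L_dn_{d-1}.$$

Thus $L_d'/L_d\to n_{d-1}/t_{d-1}$ as $L_d\to\infty$ with $L_1,\ldots,L_{d-1}$ fixed. We have $n_0/t_0=3=f_0$. Choosing $L_1,L_2,\ldots,L_D$ large in this order, we obtain the claim by induction from Equation (3). ∎

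#### 4.3.4 Proof of Claim 4.4

All expectations here are under $\mu$. The variables $X_d=Y_d/\mathbf E[Y_d]$, for $d=D,D-1,\ldots,0$, are the partial products of independent factors with mean 1 and variance $O(D^{-2})$. They form a martingale, and

$$\mathbf E[(X_0-1)^2]\le(1+O(D^{-2}))^D-1=O(1/D).$$

Doob's inequality [9] gives $\mathbf E[\max_d(X_d-1)^2]\le4\,\mathbf E[(X_0-1)^2]$. Since $\mathbf E[Y_d]\le1$ and $\rho_dZ_d\ge Z_d-7/D$, it follows that

$$\mathbf E[\pi]\le\max\Big\{\mathbf E[Y_0],\ \max_d\big(\mathbf E[Y_d]-Z_d\big)\Big\}+O(D^{-1/2}).$$

By Equation (3), the product

$$\mathbf E[Y_d]=\prod_{\ell>d}\frac{1+\rho_\ell f_{\ell-1}}{1+f_{\ell-1}}$$

telescopes in both versions.

In version T, we have $\mathbf E[Y_d]=(1+f_D)/(1+f_d)$ and $Z_d=f_D/f_d$. Hence $\mathbf E[Y_0]=1/3$, and

$$\mathbf E[Y_d]-Z_d=\frac{4}{3(1+f_d)}-\frac1{3f_d}=\frac13-\frac{(f_d-1)^2}{3f_d(1+f_d)}\le\frac13 .$$

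In version R, we have $\mathbf E[Y_d]=h_d/2$ and $Z_d=(1-\delta)^{D-d}h_d/2$, where $(D-d)\delta=2-h_d$. Hence $\mathbf E[Y_0]=1/6$, and

$$\mathbf E[Y_d]-Z_d=\tfrac12h_d\big(1-e^{h_d-2}\big)+O(1/D).$$

For $h\ge1/3$, the tangent at $h=1.2$ gives $e^{h-2}\ge e^{-0.8}(h-0.2)\ge0.449(h-0.2)$. Therefore

$$h(1-e^{h-2})\le1.0898h-0.449h^2\le\frac{1.0898^2}{1.796}<0.662,$$

which proves the claim. ∎

### 4.4 Proof of Theorem 4.2

To force a large additive term, we must repeat a loss many times without enlarging $M$. We reuse a fixed set of large queues and place all the uncertainty in queues of size 1.

Fix large integers $K$ and $H$. Let $N=K^H$, $J=\lfloor\sqrt2K\rfloor$, and $z_k=1+k/K$. The $N$ queues with the highest indices are *large*. They have size $B=m$ and are always kept. The other queues are *small*. They have size 1 and are opened as in Lemma 4.1, so Equation (2) still holds. A step again consists of $B$ slots.

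For a set $U$ of large queues, the procedure $\mathrm{SWEEP}(U,\ell)$ does nothing if $|U|=1$. Otherwise, for $k=J,J-1,\ldots,\ell$, it performs the following *$k$-round*, in which the queues of $U$ *take part*.

> Open a small queue. For $|U|/K$ steps, let one packet arrive at it in each slot. Then, with probability $1/z_k$, discard the small queue, fill a uniformly random subset $U'\subset U$ of size $|U|/K$, and follow the round by a call to $\mathrm{SWEEP}(U',k)$.

A *cycle* fills all large queues, calls SWEEP on all of them with $\ell=1$, and then waits for $N$ steps. It has at most $W$ rounds, where $W$ depends only on $K$ and $H$.

**The number of rounds.** A queue that takes part in a $k$-round is refilled in it with probability $1/(K+k)$. If it is not refilled and $k>1$, its next round is a $(k-1)$-round. Hence, from the start of a $k$-round, it escapes every further refill in the cycle with probability

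$$\prod_{\ell=1}^k\Big(1-\frac1{K+\ell}\Big)=\frac1{z_k}.\tag{4}$$

Let $y_k$ be the expected number of $k$-rounds in which a given large queue takes part during a cycle. Equation (4) gives $y_k\le z_k$. Each of the first $H-1$ refills of the queue restarts it at a $J$-round, from which it must pass through a $k$-round again. Thus $y_k\to z_k$ as $H\to\infty$, by monotone convergence.

**The offline algorithm.** In each round, ADV serves the small queue if it will be kept, and otherwise empties the queues of $U'$. All its large queues are therefore full between rounds, and it empties them in the last $N$ steps. Its expected number of kept packets per cycle is

$$NB\Big(1+\frac1K\sum_{k=1}^Jy_k\Big).\tag{5}$$

**The online algorithm.** Call a transmission *early* if it comes from a large queue that is refilled later in the same cycle, or from the small queue of the current round and that queue is kept. Apart from early transmissions, ALG sends at most $B$ kept packets per large queue and cycle, and at most one per small queue.

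Given the past, a transmission during a $k$-round is early with probability at most $1-1/z_k$. For the small queue this holds by construction, and for a queue that takes part in the round it is Equation (4). Any other large queue either has no round left in the cycle or next takes part in a round of index less than $k$, so Equation (4) applies again. The expected number of kept packets that ALG sends per cycle is thus at most

$$NB\Big(1+\frac1K\sum_{k=1}^J(z_k-1)\Big)+W.\tag{6}$$

**Repeating the cycle.** Let $H\to\infty$ and then $K\to\infty$. The factors in parentheses in Equations (5) and (6) tend to $2+\sqrt2$ and $2$, respectively. Since $2c<2+\sqrt2$, we can fix $K$, $H$, and $\eta>0$, depending only on $c$, so that (5) exceeds $c$ times (6) by at least $\eta NB-cW$.

By Lemma 4.1, the $m-N$ small queues suffice for

$$C=\Big\lfloor \frac{\log_2(m-N+1)}{W}\Big\rfloor$$

cycles. Equation (2) then gives $\alpha\ge C(\eta Nm-cW)$. Here $N$ and $W$ are constants and $M\le2Nm$, so $\alpha=\Omega(M\log m)$. ∎
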